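# A Short Proof of the Expressivity Theorem for Recurrent Neural Cascades with Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recurrent Neural Cascade (RNC) is a recurrent network whose neurons can be ordered so that none reads a later one. The class RNC₊ consists of the cascades of tanh neurons with positive recurrent weights. Knorozova and Ronca showed that if an RNC₊ with $n$ neurons implements a function with an identity element, then so does a cascade of $n$ three-state semiautomata. They concluded that the languages with an identity element recognised by RNC₊ are star-free. We give a short, self-contained proof of both facts. We let the network settle on the identity element after every letter it reads. The limit states form the required cascade, once each coordinate is named by its rank among at most three fixpoints. The proof also shows that such a function cannot tell $2n$ repetitions of a string from $2n+1$. We make explicit a condition on limit states that the original proof uses tacitly, and without which the theorem is false.

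## 1 Introduction

In a Recurrent Neural Cascade, each neuron updates its state using the current input, its own state, and the states of the neurons before it. Such networks arise when a recurrent network is grown one neuron at a time during training (Fahlman 1990).

**Expressivity.** Cascades with monotone activation miss some regular languages (Giles et al. 1995; Kremer 1995). Knorozova and Ronca (2024a) showed that a regular language is recognised by RNC₊ precisely when it is star-free. They then considered functions with an *identity element*, a letter that can be inserted anywhere without changing the value (Knorozova and Ronca 2024b). Their main theorem says that, for such a function, an RNC₊ with $n$ neurons can be replaced by a cascade of $n$ three-state semiautomata. Hence the function is regular, and their earlier result makes it star-free if it is a language.

To our knowledge, theirs is the only proof of this theorem. It uses fourteen propositions in the main text, and further results in an appendix. It maps the network homomorphically onto a canonical automaton. It identifies states that have the same limit under the identity input, closes this relation under transitions, and chooses a minimal label for each class. The labels come from a study of how the fixpoints of a tanh neuron move relative to two pivots.

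**Our contribution.** We prove the theorem in about a page. We keep the starting point of Knorozova and Ronca: when the identity input is repeated, each neuron converges to one of at most three fixpoints. Three observations replace the rest of their argument.

1. *Take the limit after every letter.* This does not change the function, and only limit states ever occur. No canonical automaton, homomorphism, or equivalence relation is needed.
2. *Name a fixpoint by its rank.* The meaning of "first, second, or third fixpoint" depends on the earlier neurons, but a cascade allows this dependency. So the fixpoints need only be counted, which Rolle's theorem does. No pivots are needed.
3. *Limits preserve order.* Each component of the resulting automaton acts monotonically. Aperiodicity follows directly, without the theorem of Knorozova and Ronca (2024a).

The last observation also gives a quantitative bound.

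**Example 1 (Counting).** Consider the bit strings with at least $k$ ones, a language for which $0$ is an identity element. Counting automaton states shows that an RNC₊ needs at least $\log_3(k+1)$ neurons to recognise it. Theorem 2(b) below shows that it needs at least $k/2$, since $1^{k-1}$ must be rejected and $1^k$ accepted.

The main proof is in Sections 3.3 and 4, and it does not depend on the appendices.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. For a tuple $x$, let $x_{[i]}=\langle x_1,\dots,x_i\rangle$, so that $x_{[0]}$ is empty. For a map $g$, let $g^t$ be its $t$-th iterate. Given maps $g_\sigma$ indexed by letters and a string $s=\sigma_1\dots\sigma_\ell$, let $g_s=g_{\sigma_\ell}\circ\dots\circ g_{\sigma_1}$. This is the identity map when $s$ is empty.

### 2.1 Recurrent Neural Cascades

An *RNC₊ with $n$ neurons* is a tuple $\langle U,X,f,x^{\mathrm{init}},Y,h\rangle$. The inputs $U$ and outputs $Y$ are subsets of Euclidean spaces. The set of states is $X\subseteq\mathbb R^n$, the initial state is $x^{\mathrm{init}}\in X$, and the output function is $h:X\to Y$. The dynamics function $f:X\times U\to X$ has coordinates

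$$f(x,u)_i=\tanh\big(w_i\,x_i+\beta_i(u,x_{[i-1]})\big),\qquad w_i\ge 0.$$

The functions $\beta_i$ and $h$ are computed by feedforward networks. The main proof uses only that they are continuous on the ambient Euclidean spaces. We allow zero weights, and we do not require $X$ to be a product.

### 2.2 Automata

A *semiautomaton* over an alphabet $\Sigma$ is a set of states $Q$ with a transformation $\delta_\sigma:Q\to Q$ for each $\sigma\in\Sigma$. Adding an initial state $q^{\mathrm{init}}$ and an output function $\theta:Q\to\Gamma$ gives an *automaton*. It *implements* the function $s\mapsto\theta(\delta_s(q^{\mathrm{init}}))$. Alphabets are metric spaces and may be infinite.

A semiautomaton is a *cascade of $n$ three-state semiautomata* if $Q=\{1,2,3\}^n$ and, for each $i$, the coordinate $\delta_\sigma(d)_i$ depends only on $\sigma$ and $d_{[i]}$. An *embedding* of one semiautomaton into another is an injective map of states that commutes with the transformation of each letter.

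### 2.3 Classes of Languages and Functions

A function $F:\Sigma^*\to\Gamma$ is *regular* if some automaton with finitely many states implements it. It is *aperiodic* if there is an $m$ such that $F(rs^mz)=F(rs^{m+1}z)$ for all strings $r,s,z$. A letter $e$ is an *identity element* of $F$ if $F(sez)=F(sz)$ for all strings $s,z$.

Languages are over finite alphabets, and we identify them with their indicator functions. A regular language is star-free if and only if it is aperiodic (Schützenberger 1965).

## 3 Expressivity of RNC₊

We fix the setting in Section 3.1 and recall the known results in Section 3.2. Section 3.3 derives the main theorem from one lemma, and Section 3.4 draws the consequences.

### 3.1 Setting

Following Knorozova and Ronca, we connect a network to the alphabets by *symbol groundings*, which are continuous surjections $\lambda_\Sigma:U\to\Sigma$ and $\lambda_\Gamma:Y\to\Gamma$. Let $\theta=\lambda_\Gamma\circ h$, a continuous map from $X$ to $\Gamma$. The network *implements* $F$ if every input sequence $u_1\dots u_\ell$ leads from $x^{\mathrm{init}}$ to a state $x$ with $\theta(x)=F(\lambda_\Sigma(u_1)\dots\lambda_\Sigma(u_\ell))$. When $F$ is a language, we say that the network *recognises* it.

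For each letter $\sigma$, choose an input $u_\sigma$ with $\lambda_\Sigma(u_\sigma)=\sigma$, and put $f_\sigma(x)=f(x,u_\sigma)$. A network that implements $F$ then satisfies

$$\theta(f_s(x^{\mathrm{init}}))=F(s)\qquad\text{for every } s\in\Sigma^*. \tag{1}$$

**Limit states.** Throughout the main text, we assume the following for the identity element $e$ under consideration.

> **(L)** If $x\in X$ and the sequence $(f_e^t(x))_{t\ge0}$ converges, then its limit belongs to $X$.

This holds whenever $X$ is closed, as it is in the networks constructed by Knorozova and Ronca (2024a). It can also be ensured whenever $Y$ is closed, by replacing $X$ with its closure.

The original proof relies on the same condition. Proposition 6 of Knorozova and Ronca (2024b) takes a map defined on an invariant set of states and evaluates it at these limits, and that invariant set may serve as our $X$. The condition cannot be dropped: Appendix A shows that, without it, two neurons recognise any nontrivial language.

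### 3.2 Existing Expressivity Results

The results we reprove are Lemma 1, Theorems 2–5, and Corollary 1 of Knorozova and Ronca (2024b), in the numbering of the arXiv version. All of them limit what RNC₊ can do. For the opposite direction, that paper quotes the following construction.

**Theorem 1 (Knorozova and Ronca 2024a).** *Suppose that $U$ is compact and that $\lambda_\Gamma^{-1}(0)$ and $\lambda_\Gamma^{-1}(1)$ each contain a ball. Then every star-free language is recognised by an RNC₊ with a closed set of states.*

We use it only for the last sentence of Theorem 3. Appendix B recalls its proof.

### 3.3 Our Core Results

The core lemma concerns the dynamics alone, and it does not mention the implemented function.

**Lemma 1.** *Consider an RNC₊ with $n$ neurons and a letter $e$ satisfying* (L). *For every $x\in X$, the limit*

$$\pi(x)=\lim_{t\to\infty}f_e^t(x)$$

*exists in $X$. Let $A$ be the semiautomaton with states $P=\pi(X)$ and transformations $\tau_\sigma=\pi\circ f_\sigma$. Then:*

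*(a) $A$ embeds into a cascade of $n$ three-state semiautomata;*

*(b) $\tau_s^{2n}(p)=\tau_s^{2n+1}(p)$ for every string $s$ and every $p\in P$.*

The lemma is proved in Section 4. The main theorem follows because $A$ can do the work of the network.

**Theorem 2.** *Suppose that an RNC₊ with $n$ neurons implements a function $F:\Sigma^*\to\Gamma$ with an identity element $e$. Then:*

*(a) $F$ is implemented by an automaton whose semiautomaton is a cascade of $n$ three-state semiautomata;*

*(b) $F(rs^{2n}z)=F(rs^{2n+1}z)$ for all strings $r,s,z$.*

*Proof.* Say that a state $x$ *stands for* a string $s$ if $\theta(f_z(x))=F(sz)$ for every string $z$. By (1), the initial state stands for the empty string.

Suppose that $x$ stands for $s$. Then $f_\sigma(x)$ stands for $s\sigma$. Moreover, $\pi(x)$ stands for $s$, because $\theta\circ f_z$ is continuous and $e$ is an identity element:

$$\theta(f_z(\pi(x)))=\lim_{t\to\infty}\theta(f_z(f_e^t(x)))=\lim_{t\to\infty}F(se^tz)=F(sz).$$

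Let $p^{\mathrm{init}}=\pi(x^{\mathrm{init}})$. By induction on the length of $s$, the state $\tau_s(p^{\mathrm{init}})$ stands for $s$. Taking $z$ empty gives

$$F(s)=\theta(\tau_s(p^{\mathrm{init}}))\qquad\text{for every } s\in\Sigma^*.$$

Part (b) now follows from Lemma 1(b). For part (a), let $\rho$ be the embedding of Lemma 1(a). Start the cascade in $\rho(p^{\mathrm{init}})$, give each state $\rho(p)$ the output $\theta(p)$, and give the remaining states any output. ∎

Part (a) is Theorem 2 of Knorozova and Ronca (2024b), without their hypothesis that $\Gamma$ is discrete.

**Remark 1.** Their Lemma 1, on homomorphic representation, follows in the same way. Let $\psi$ be a continuous surjection from an invariant set $X$ satisfying (L) onto the states of a semiautomaton. Suppose that $\psi\circ f_\sigma=\delta_\sigma\circ\psi$ for all $\sigma$, and that $\delta_e$ is the identity. Then $\psi\circ f_e^t=\psi$, so $\psi\circ\pi=\psi$ by continuity. Hence $\psi$ remains surjective on $P$, and $\psi\circ\tau_\sigma=\delta_\sigma\circ\psi$. The semiautomaton is therefore a homomorphic image of $A$, which embeds into the cascade.

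### 3.4 Our Expressivity Results

**Theorem 3.** *A function with an identity element that is implemented by an RNC₊ with $n$ neurons is aperiodic and regular, and $3^n$ automaton states suffice for it. If it is a language, it is star-free. Hence, for groundings as in Theorem 1, a language with an identity element is recognised by RNC₊ if and only if it is star-free.*

*Proof.* The automaton of Theorem 2(a) has $3^n$ states, and Theorem 2(b) gives aperiodicity. An aperiodic regular language is star-free. The converse is Theorem 1. ∎

## 4 Proof of Lemma 1

We show that the limits exist in Section 4.1, and that they preserve order in Section 4.2. Sections 4.3 and 4.4 prove parts (a) and (b).

### 4.1 Convergence results

For $w\ge0$ and $v\in\mathbb R$, let

$$\operatorname{Fix}(w,v)=\{a\in\mathbb R \mid a=\tanh(wa+v)\}.$$

**Proposition 1.** *The set $\operatorname{Fix}(w,v)$ has at most three elements. If $a_{t+1}=\tanh(wa_t+v_t)$ and $v_t\to v$, then $(a_t)_{t\ge0}$ converges to one of them.*

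*Proof.* The elements of the set are the solutions of $\operatorname{artanh}(a)-wa=v$ in $(-1,1)$. The derivative of the left-hand side is $1/(1-a^2)-w$, which has at most two zeroes. By Rolle's theorem, there are at most three solutions.

The sequence $(a_t)$ is bounded. If it does not converge, choose $c\notin\operatorname{Fix}(w,v)$ with

$$\liminf a_t<c<\limsup a_t .$$

Suppose that $\tanh(wc+v)>c$. Since $w\ge0$ and $v_t\to v$, for all large $t$ we have

$$a_t\ge c\quad\Longrightarrow\quad a_{t+1}\ge\tanh(wc+v_t)>c .$$

The premise holds infinitely often, so it holds from some point on. This contradicts $\liminf a_t<c$. The case $\tanh(wc+v)<c$ is symmetric. Thus the sequence converges, and its limit lies in $\operatorname{Fix}(w,v)$ by continuity. ∎

Fix $x\in X$, and apply Proposition 1 to the coordinates of $f_e^t(x)$ in order. If the first $i-1$ coordinates converge, then so does $v_t=\beta_i(u_e,f_e^t(x)_{[i-1]})$, and hence so does the $i$-th coordinate. Thus $\pi(x)$ exists, and it lies in $X$ by (L). The proposition also gives

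$$p_i\in\operatorname{Fix}\big(w_i,\ \beta_i(u_e,p_{[i-1]})\big)\qquad\text{for all } p\in P,\ i\in[n]. \tag{2}$$

So, once $p_{[i-1]}$ is known, there are at most three candidates for $p_i$.

### 4.2 Order preservation

Call a map $g:X\to X$ *ordered* if, for all $x,y\in X$ and $i\in[n]$,

$$x_{[i-1]}=y_{[i-1]}\ \text{ and }\ x_i\le y_i\quad\Longrightarrow\quad g(x)_i\le g(y)_i. \tag{3}$$

Applying (3) in both directions at each index up to $i$ shows that an ordered map also satisfies

$$x_{[i]}=y_{[i]}\quad\Longrightarrow\quad g(x)_{[i]}=g(y)_{[i]}. \tag{4}$$

**Proposition 2.** *For every string $s$, the map $\tau_s$ is ordered.*

*Proof.* Each $f_\sigma$ is ordered, because the weights are non-negative and tanh is increasing. If $g$ is ordered and $x,y$ satisfy the premise of (3), then so do $g(x),g(y)$, by (3) and (4). Hence compositions of ordered maps are ordered. So are pointwise limits, since limits preserve weak inequalities. Thus $\pi$ is ordered, and therefore so is $\tau_s$. ∎

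### 4.3 Construction of the cascade

For $p\in P$, let $\rho(p)_i\in\{1,2,3\}$ be the position of $p_i$ when the set in (2) is listed in increasing order.

If $p,q\in P$ agree on their first $i-1$ coordinates, they use the same list at index $i$. In that case, $p_i=q_i$ if and only if $\rho(p)_i=\rho(q)_i$. By induction on $i$,

$$p_{[i]}=q_{[i]}\quad\Longleftrightarrow\quad\rho(p)_{[i]}=\rho(q)_{[i]}. \tag{5}$$

In particular, $\rho:P\to\{1,2,3\}^n$ is injective. For $d\in\{1,2,3\}^n$, define

$$\delta_\sigma(d)_i=\begin{cases}\rho(\tau_\sigma(p))_i&\text{if } d_{[i]}=\rho(p)_{[i]}\text{ for some }p\in P,\\[2pt] d_i&\text{otherwise.}\end{cases}$$

The choice of $p$ does not matter. Two choices agree on their first $i$ coordinates by (5). So do their images under $\tau_\sigma$, by (4), and so do the ranks of those images, by (5) again.

The value $\delta_\sigma(d)_i$ depends only on $\sigma$ and $d_{[i]}$, so this is a cascade of $n$ three-state semiautomata. By construction, $\delta_\sigma(\rho(p))=\rho(\tau_\sigma(p))$ for every $p\in P$. Thus $\rho$ is an embedding, which proves part (a).

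### 4.4 Aperiodicity

Fix a string $s$ and a state $p\in P$, and write $p^t=\tau_s^t(p)$. We show by induction on $i$ that $p^t_{[i]}$ is constant for $t\ge2i$. There is nothing to show for $i=0$.

Suppose that $p^t_{[i-1]}$ is constant for $t\ge2i-2$. For these $t$, all the numbers $p^t_i$ lie in a single set with at most three elements, by (2). Applying (3) to $\tau_s$ and the states $p^t,p^{t+1}$ gives

$$p_i^t\le p_i^{t+1}\quad\Longrightarrow\quad p_i^{t+1}\le p_i^{t+2}.$$

The same implication holds with $\ge$, and hence with $=$. So, from time $2i-2$ on, the $i$-th coordinate moves in one direction, and it stops for good the first time it fails to move. With three values available, it moves at most twice. It is therefore constant for $t\ge2i$.

Taking $i=n$ gives $p^{2n}=p^{2n+1}$, which proves part (b). ∎

## 5 Related Work

The closest work is that of Knorozova and Ronca (2024b). Theorem 2(a), its consequences for expressivity, and the idea of classifying limits under the identity input into three cases per neuron are theirs. The convergence of RNC₊ under constant input, and its use to exclude periodic behaviour, are due to Knorozova and Ronca (2024a). Earlier limitations of cascades were proved by Giles et al. (1995), Kremer (1995), and Ring (1997), who also treats activations with finitely many fixpoints.

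Our tools are standard. The argument in Proposition 1, that a sequence cannot keep crossing a point that is not a fixpoint, is familiar from one-dimensional stochastic approximation (see Pemantle 2007). Inserting the idempotent map $\pi$ between letters is the passage to a local monoid in semigroup theory (see Eilenberg 1976). Padding with an identity element, also called a neutral letter, is common in logic on words (Barrington et al. 2005). It is folklore that order-preserving maps of a finite chain are aperiodic. Our contribution is to combine these tools so that the limit states themselves form the cascade.

Other work relates recurrent models to automata under different hypotheses. Sarrof, Veitsman, and Hahn (2024) study state-space models at finite precision. Dankowiakowski and Ronca (2025) develop an automata theory for continuous systems, centred on spaces with finitely many compact path-connected components. Nowak, Cotterell, and Boumasmoud (2026) describe layered networks over finite arithmetic by wreath products. Li et al. (2026) prove, layer by layer, that a finite automaton encoded by a stable stack of gradient updates is aperiodic. Our proof uses none of these results.

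## 6 Conclusions and Future Work

An RNC₊ that settles on an identity element after each letter is already a cascade of three-state semiautomata, up to the names of its states. Regularity, the bound of $3^n$ states, and star-freeness all follow from this.

The proof uses only that the activation is bounded, continuous, and non-decreasing, and that a neuron has at most three fixpoints under any constant input. For neurons with at most $k$ fixpoints, the same proof gives components with $k$ states, and $(k-1)n$ in place of $2n$. It does not cover negative recurrent weights, unbounded activations, or functions without an identity element, and these are natural cases to study next.

## References

Barrington, D. A. M.; Immerman, N.; Lautemann, C.; Schweikardt, N.; and Thérien, D. 2005. First-order expressibility of languages with neutral letters or: The Crane Beach conjecture. *Journal of Computer and System Sciences* 70(2).

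Dankowiakowski, A., and Ronca, A. 2025. Metric automata theory: A unifying theory of RNNs. In *NeurIPS*.

Eilenberg, S. 1976. *Automata, Languages, and Machines*, volume B. Academic Press.

Fahlman, S. E. 1990. The recurrent cascade-correlation architecture. In *NIPS*.

Giles, C. L.; Chen, D.; Sun, G.-Z.; Chen, H.-H.; Lee, Y.-C.; and Goudreau, M. W. 1995. Constructive learning of recurrent neural networks: Limitations of recurrent cascade correlation and a simple solution. *IEEE Transactions on Neural Networks* 6(4).

Hornik, K. 1991. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4(2).

Knorozova, N. A., and Ronca, A. 2024a. On the expressivity of recurrent neural cascades. In *AAAI*. arXiv:2312.09048.

Knorozova, N. A., and Ronca, A. 2024b. On the expressivity of recurrent neural cascades with identity. In *KR*. arXiv:2405.11657.

Kremer, S. C. 1995. Finite state automata that recurrent cascade-correlation cannot represent. In *NIPS*.

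Krohn, K., and Rhodes, J. 1965. Algebraic theory of machines. I. Prime decomposition theorem for finite semigroups and machines. *Transactions of the American Mathematical Society* 116.

Li, Y.; Jiang, T.; Zhang, H.; and Song, L. 2026. Strict stability limits reliable counting with test-time gradient updates. arXiv:2612.10530.

Nowak, F.; Cotterell, R.; and Boumasmoud, R. 2026. An algebraic view of the expressivity of recurrent language models. In *ICML*. arXiv:2606.01765.

Pemantle, R. 2007. A survey of random processes with reinforcement. *Probability Surveys* 4.

Ring, M. 1997. RCC cannot compute certain FSA, even with arbitrary transfer functions. In *NIPS*.

Sarrof, Y.; Veitsman, Y.; and Hahn, M. 2024. The expressive capacity of state space models: A formal language perspective. In *NeurIPS*.

Schützenberger, M.-P. 1965. On finite monoids having only trivial subgroups. *Information and Control* 8(2).

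## Appendix A: Details of the Hypotheses

### A.1 Limit states

**Proposition 3.** *Let $L$ be a language other than $\emptyset$ and $\Sigma^*$. If condition* (L) *is not required, then an RNC₊ with two neurons recognises $L$ under suitable symbol groundings.*

*Proof.* Take $U=\Sigma=\{0,\dots,k-1\}$ with the identity grounding. Let the initial state be $\langle1,0\rangle$, and let

$$f(\langle x_1,x_2\rangle,u)=\langle\tanh(x_1),\ \tanh(x_2+2u)\rangle .$$

A string $s$ leads to a state $\langle c_{|s|},b_s\rangle$. Put $X_1=\{c_t\mid t\ge0\}$ and $X_2=\{b_s\mid s\in\Sigma^*\}$. The product $X=X_1\times X_2$ is invariant, because the two neurons do not read each other. Let $Y=X$, and let $h$ be the identity.

The sequence $(c_t)$ is strictly decreasing, so every point of $X_1$ is isolated. The map $\langle b,u\rangle\mapsto\tanh(b+2u)$ is injective on $(-1,1)\times U$. By induction on the length, distinct strings of equal length therefore have distinct values $b_s$.

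The set $X_2$ is countable. So, for each $t$, we can cut the real line at finitely many points outside $X_2$ in such a way that each piece contains exactly one $b_s$ with $|s|=t$. For $b\in X_2$ in the piece containing $b_s$, let $\lambda_\Gamma(c_t,b)$ be $1$ if $s\in L$ and $0$ otherwise. This map is locally constant on $Y$ and surjective, so it is a symbol grounding. Under it, the network recognises $L$. ∎

For instance, take the strings over $\{0,1,2\}$ with equally many ones and twos. This language has the identity element $0$ and is not regular.

### A.2 Finitely many fixpoints

Lemma 3 in the appendix of Knorozova and Ronca (2024b) states the convergence part of Proposition 1 for every bounded, monotone, Lipschitz activation $\alpha$. It fails in that generality. Take

$$\alpha(a)=\max(-1,\min(1,a)),\qquad a_t=\sin\sqrt t,\qquad v_t=a_{t+1}-a_t .$$

Then $a_{t+1}=\alpha(a_t+v_t)$ and $v_t\to0$, but $(a_t)$ does not converge. This is why Proposition 1 counts the fixpoints first. The tanh case, which is the only one they need, is unaffected.

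## Appendix B: Proof of Theorem 1

We follow the construction of Knorozova and Ronca (2024a), which rests on two classical results.

- Every star-free language is implemented by an automaton whose semiautomaton is a cascade of *flip-flops* (Schützenberger 1965; Krohn and Rhodes 1965). A flip-flop is a component with states $\{-1,+1\}$ on which each input acts as the identity or as a constant.
- Every continuous map from a compact subset of a Euclidean space to a Euclidean space is a uniform limit of feedforward tanh networks (Hornik 1991).

Take such an automaton for the given language, with $n$ flip-flops. Let $X=([-1,-\tfrac12]\cup[\tfrac12,1])^n$, let every weight be $w_i=2$, and let $x^{\mathrm{init}}$ be the initial state of the automaton.

Consider the action of flip-flop $i$ when it reads the letter $\lambda_\Sigma(u)$ and the signs of $x_{[i-1]}$. Set $b_i(u,x_{[i-1]})$ to $0$ if it keeps its state, to $3$ if it moves to $+1$, and to $-3$ if it moves to $-1$. The function $b_i$ is locally constant on a compact set, so some feedforward network $\beta_i$ approximates it within $\tfrac14$.

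The number $2x_i+\beta_i(u,x_{[i-1]})$ then has absolute value at least $\tfrac34$, and its sign is the state that flip-flop $i$ reaches from $\operatorname{sign}(x_i)$. Since $\tanh(\tfrac34)>\tfrac12$, the set $X$ is invariant, and the signs of the neurons follow the automaton.

Finally, fix a ball in each of $\lambda_\Gamma^{-1}(0)$ and $\lambda_\Gamma^{-1}(1)$. Send $x\in X$ to the centre of the ball for the output of the automaton at the sign vector of $x$. This map is locally constant. Let $h$ be a feedforward network that approximates it with error smaller than both radii. The resulting RNC₊ recognises the language, and its set of states is closed. ∎
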